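# The parallel cost of quadratic convergence in a block Jacobi-like method for near-normal matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The block Jacobi-like method of Zhou and Brent is ultimately quadratically convergent for a real normal matrix with distinct eigenvalues. With an even number $m$ of block rows, a sweep takes $m-1$ parallel steps. We ask how many steps quadratic convergence requires once normality is lost, however slightly.

Our setting is local. The arithmetic is exact, one ordering is repeated in every sweep, and the starting matrix is close to a block triangular matrix whose diagonal blocks have disjoint spectra. For $m\ge4$ we show that an ordering either has R-order exactly 2 for almost every such matrix, or has R-order at most $1.7548\ldots$ for almost every such matrix. We characterise the orderings of the first kind and prove that they need at least $8m/7-2$ steps per sweep, which excludes $m-1$ steps when $m\ge8$. We construct one with $\lceil 4m/3\rceil$ steps.

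## 1. Introduction

A real matrix is normal when it commutes with its transpose. If such a matrix is block triangular, it is block diagonal. Zhou and Brent [15] built a Jacobi-like method on this fact. They divide the matrix into $m\times m$ blocks of size $2\times2$ and use orthogonal transformations to annihilate the lower blocks only. Normality keeps the upper blocks small, and convergence is ultimately quadratic when the eigenvalues are distinct. Their ring ordering, which is equivalent to the round robin ordering [2], completes a sweep in $m-1$ parallel steps and sorts at the same time. They leave near-normal matrices for later study.

Annihilating the lower triangle also makes sense for a general matrix, where it aims at a Schur form. The idea goes back to Greenstadt [5], and parallel versions were given by Stewart [14] and Eberlein [4]. The difficulty is that a sweep may now reduce the error only by a constant factor. Shroff [13] obtained a quadratically convergent parallel method, but with transformations that are not unitary.

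The closest earlier result is due to Mehl [11], who proved local quadratic convergence for a class of sequential orderings called northeast directed. Related orderings occur in the refinement of invariant subspaces and Schur forms [3,6]. Mehl's condition is sufficient, but it does not determine the cost of a parallel sweep. Successive sweeps can be overlapped, and the resulting ordering can have R-order 2 without being northeast directed.

In this paper we ask how many parallel steps are needed for R-order 2. We work in exact arithmetic, near a block triangular matrix whose diagonal blocks have disjoint spectra, and with one ordering repeated in every sweep. For $m\ge4$ we show that the overlapped northeast orderings are the only ones with R-order above $1.7548\ldots$ on a set of positive measure. The least number of steps of such an ordering lies between $8m/7-2$ and $\lceil4m/3\rceil$. Thus, for large $m$, quadratic convergence without normality forces a fixed fraction of the $m/2$ processors to be idle on average. We do not determine the exact constant.

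Section 2 describes the transformations and the movement of errors. Section 3 characterises the quadratically convergent orderings. Section 4 treats the cyclic and round robin orderings, whose orders for almost every starting matrix tend to 1 as $m$ grows. The bounds on the number of steps are proved in Section 5, and Section 6 contains our conclusions.

## 2. Basic idea

Let $A$ have $m\times m$ blocks $A_{ij}$ of size $p\times p$, where $m\ge3$. The method of [15] has $p=2$, but our arguments hold for every $p$. For $i<j$ the *pair* $[i,j]$ refers to the lower block $A_{ji}$, and its *size* is $a[i,j]=\|A_{ji}\|$. All norms are Frobenius norms, and $\operatorname{low}(A)$ is the norm of the strictly block lower part. A block upper triangular matrix is *separated* if its diagonal blocks have pairwise disjoint spectra.

Suppose that $A$ is near a separated matrix, and let $S$ be the solution of least norm of
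$$A_{ji}+A_{jj}S-SA_{ii}-SA_{ij}S=0. \tag{1}$$
The *rotation* $[i,j]$ replaces $A$ by $Q^{-1}AQ$. Here $Q$ is the identity outside block rows and columns $i,j$, where it equals
$$\begin{pmatrix}I&-\theta^{j-i}S^T\\ S&I\end{pmatrix}
\begin{pmatrix}(I+\theta^{j-i}S^TS)^{-1/2}&0\\0&(I+\theta^{j-i}SS^T)^{-1/2}\end{pmatrix}. \tag{2}$$
By (1), the rotation annihilates $A_{ji}$.

The method under study has $A$ real and $\theta=1$, so that $Q$ is orthogonal. This is the transformation of [15] once eigenvalues are no longer exchanged between blocks. The only remaining freedom is a block diagonal orthogonal factor, which affects no block norm. Complex matrices and other values of $\theta$ are used only in proofs, and $S^T$ is never conjugated.

**Lemma 1.** *Let $T$ be a complex separated matrix and let $\theta_0\in\mathbb C$. For $(A,\theta)$ in a small ball about $(T,\theta_0)$, every sequence of rotations is defined and the iterates are holomorphic in $(A,\theta)$. A rotation $[i,j]$ with $a=a[i,j]$ affects the other lower blocks only as follows.*

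*(i) For $i<k<j$, the blocks $[i,k]$ and $[k,j]$ change by $O(a)$.*

*(ii) For $k<i$ or $k>j$, each of the two lower blocks joining $k$ to $i$ and to $j$ is multiplied by $I+O(a^2)$. It also receives a term of order $a$ times the size of the other block.*

*The sum of the sizes of all annihilated blocks, and the total movement of the iterates, are $O(\operatorname{low}(A))$. The value of $\operatorname{low}$ at any iterate is at most a constant times its value at any earlier one. All constants are independent of the sequence.*

**Proof.** The map $S\mapsto T_{jj}S-ST_{ii}$ is invertible. By the implicit function theorem, (1) has a unique small solution near $T$, which is holomorphic and is $O(a)$. The off-diagonal blocks of $Q^{\pm1}$ are therefore $O(a)$, and the diagonal blocks are $I+O(a^2)$. The rotation combines rows $i,j$ and columns $i,j$. A lower block other than $A_{ji}$ is combined with an upper block in case (i), and with a lower block in case (ii). This gives (i) and (ii) in a fixed neighbourhood of $(T,\theta_0)$.

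Put $V=\sum_{i<j} K^{j-i}a[i,j]$. The rotation changes $V$ to at most
$$V-K^{j-i}a+C_1K^{j-i-1}a+C_2aV,$$
where $C_1$ does not depend on $K$. If $K=C_1+2$ and $C_2V\le1$, this is at most $V-a$. Hence $V$ never increases, and the annihilated sizes sum to at most its initial value. Each rotation moves the matrix by $O(a)$. Iterates starting in a small enough ball thus never leave the neighbourhood. ∎

Choose the balls so that $\operatorname{low}<1$ at all iterates, and let $\Omega$ be their union. It is connected, because the separated matrices form the complement of an algebraic hypersurface in a complex vector space. Put
$$U=\{A\text{ real}:(A,1)\in\Omega\}.$$
This open set contains every real separated matrix. In particular, it contains all real matrices close enough to a block diagonal real normal matrix with distinct eigenvalues.

A *step* is a set of rotations on disjoint pairs. Such rotations commute, since none changes the submatrix that determines another. An *ordering with $P$ steps* assigns each pair to a step $\tau[i,j]\in\{0,\dots,P-1\}$. These steps form a *sweep*, which is repeated. A sequential ordering is the case $P=m(m-1)/2$.

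Let $e_k$ be the value of $\operatorname{low}$ after $k$ sweeps. Every pair is annihilated in each sweep and the total movement is finite, so $e_k\to0$. The *order* at $A$ is the R-order
$$\liminf_{k\to\infty}(-\log e_k)^{1/k}.$$

For a normal matrix the upper blocks are small, and the changes in (i) are of second order. Without normality they are generally of first order, but they always travel towards the diagonal. Say that $[i,j]$ *encloses* a different pair $[k,l]$ if $i\le k<l\le j$. A list of all pairs is *northeast* if every pair comes after those enclosing it. The next lemma is Mehl's argument [11] in block form.

**Lemma 2.** *A fixed finite sequence of rotations which contains a northeast list as a subsequence reduces $\operatorname{low}$ from $\varepsilon$ to $O(\varepsilon^2)$.*

**Proof.** All lower blocks stay $O(\varepsilon)$, so changes of type (ii) are $O(\varepsilon^2)$. By induction along the list, each block stays $O(\varepsilon^2)$ after its annihilation in the list. Indeed, its later changes of type (i) come from enclosing pairs, whose sizes are by then $O(\varepsilon^2)$. ∎

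A northeast list starts in one corner of the matrix, where little can be done in parallel. The remedy is to let an index begin the next sweep while others are finishing the present one. A *timetable of width $P$* is an integer function $t$ on the pairs with two properties:

- **(T1)** $t[i,j]<t[k,l]$ whenever $[i,j]$ encloses $[k,l]$.
- **(T2)** For each index, the times of its $m-1$ pairs are distinct and differ by less than $P$.

Then $\tau=t\bmod P$ is an ordering with $P$ steps. We call it an *overlapped northeast ordering*.

## 3. Theoretical analysis

To show that an ordering is slow, we must exclude cancellation among the error terms over infinitely many sweeps. The next lemma reduces this task to finding one slow orbit, for any value of $\theta$. We write $A_t$ for the iterate after $t$ rotations.

We use three facts from pluripotential theory [1,7,12]. First, if $u$ is the upper limit of a sequence of nonpositive plurisubharmonic functions on a domain, its upper regularisation $u^*$ is plurisubharmonic or identically $-\infty$. Second, the set $\{u<u^*\}$ is pluripolar. Third, a pluripolar subset of $\mathbb C^d$ meets $\mathbb R^d$ in a set of Lebesgue measure zero.

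**Lemma 3.** *Fix a sequence of rotations, integers $t_k\ge0$ and numbers $r_k>0$. Suppose that some $(B,\theta)\in\Omega$ satisfies $\operatorname{low}(B_{t_k})\ge\exp(-Cr_k)$ for all $k$. Then for almost every $A\in U$ there is a constant $C_A$ such that the orthogonal method satisfies $\operatorname{low}(A_{t_k})\ge\exp(-C_Ar_k)$ for infinitely many $k$.*

**Proof.** The functions $u_k(A,\theta)=r_k^{-1}\log\operatorname{low}(A_{t_k})$ are plurisubharmonic and nonpositive on $\Omega$. Their upper limit $u$ is finite at one point. Hence the set
$$Z=\{u=-\infty\}\subseteq\{u<u^*\}\cup\{u^*=-\infty\}$$
is pluripolar, and its real points have measure zero.

It remains to pass to the slice $\theta=1$. For $\theta>0$ let $D=\operatorname{diag}(\theta^{k/2}I)_{k=1}^m$. By (1) and (2), the iterates of $(D^{-1}AD,\theta)$ are $D^{-1}A_tD$, where $A_t$ are the iterates of $(A,1)$. Thus $(A,1)\in Z$ implies $(D^{-1}AD,\theta)\in Z$ for all real $\theta$ near 1, locally uniformly in $A$. If these $A$ formed a set of positive measure, so would the real points of $Z$, by Fubini's theorem. ∎

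We now give an orbit without cancellation. Take $p=1$, $\theta=0$ and
$$B=\begin{pmatrix}3&-1&-1&0\\-\varepsilon&4&-1&-1\\ \varepsilon&\varepsilon&1&1\\ \varepsilon&\varepsilon&\varepsilon&2\end{pmatrix}. \tag{3}$$

**Lemma 4.** *For small $\varepsilon>0$ there is $c>0$ such that the following hold for every sequence of rotations applied to (3) and all $i<k<j$.*

*(a) The size of a pair decreases only when that pair is annihilated.*

*(b) Annihilating $[i,j]$ at size $a$ leaves both $[i,k]$ and $[k,j]$ with size at least $ca$.*

*(c) Annihilating $[i,k]$ or $[k,j]$ leaves $[i,j]$ with size at least $c$ times the product of their previous sizes.*

**Proof.** The rotation $[i,j]$ adds $s$ times column $j$ to column $i$ and subtracts $s$ times row $i$ from row $j$, where
$$s=b_{ji}/(b_{ii}-b_{jj}+sb_{ij}).$$
By Lemma 1, the diagonal and upper entries stay within $O(\varepsilon)$ of their initial values. We claim that $b_{21}$ stays nonpositive and the other lower entries stay nonnegative. Assuming this before a rotation, the sign of $s$ and all changes to the other lower entries are as follows.

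| Rotation | $s$ | Changes |
|---|---|---|
| $[1,2]$ | $\ge0$ | $b_{31}+sb_{32},\ \ b_{41}+sb_{42}$ |
| $[1,3]$ | $\ge0$ | $b_{21}+sb_{23},\ \ b_{41}+sb_{43},\ \ b_{32}-sb_{12}$ |
| $[1,4]$ | $\ge0$ | $b_{21}+sb_{24},\ \ b_{31}+sb_{34},\ \ b_{42}-sb_{12},\ \ b_{43}-sb_{13}$ |
| $[2,3]$ | $\ge0$ | $b_{42}+sb_{43},\ \ b_{31}-sb_{21}$ |
| $[2,4]$ | $\ge0$ | $b_{32}+sb_{34},\ \ b_{41}-sb_{21},\ \ b_{43}-sb_{23}$ |
| $[3,4]$ | $\le0$ | $b_{41}-sb_{31},\ \ b_{42}-sb_{32}$ |

Each expression replaces its first term, and each increment has the sign claimed for that entry. This proves the claim and (a). Since $|s|$ is comparable to $|b_{ji}|$, the same table gives (b) and (c). ∎

The lemma also holds for the leading $3\times3$ submatrix. Either example can be placed on any chosen indices of an $m\times m$ matrix. We give the other indices new, distinct diagonal entries and zero off-diagonal entries, so that all rotations involving them are the identity. A Kronecker product with $I_p$ then gives a point of $\Omega$ with the required block size.

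**Lemma 5.** *Fix a sequence of rotations and a pair $[i,j]$ with $j-i\ge2$. Let $r(t)$ count its occurrences among the first $t$ rotations. Then some point of $\Omega$ satisfies $\operatorname{low}(B_t)\ge\exp(-C2^{r(t)})$ for all $t$.*

**Proof.** Place the $3\times3$ example on $i<k<j$. If $[i,j]$ has size at least $a$, this persists until its next annihilation. After that, $[i,k]$ and $[k,j]$ have size at least $ca$ until one of them is annihilated. Then $[i,j]$ has size at least $c^3a^2$. So the lower bound is squared, up to a constant, at most once for each occurrence of $[i,j]$. ∎

Let $\beta=1.7548\ldots$ be the real root of $\beta(\beta-1)^2=1$.

**Theorem 1.** *Let $m\ge4$. An overlapped northeast ordering has order at least 2 everywhere in $U$, and exactly 2 almost everywhere. Every other ordering has order at most $\beta$ almost everywhere in $U$.*

**Proof.** Given a timetable, call the rotations at times $t[i,j]+kP$ the $k$th *wave*. By (T2), each index finishes one wave before starting the next. Commuting disjoint rotations, as in [9], we can therefore rearrange the first $k$ sweeps wave by wave. Apart from a bounded number of incomplete waves at each end, we obtain $k-O(1)$ northeast lists. Lemmas 1 and 2 give order at least 2. Lemmas 3 and 5 give order at most 2 almost everywhere.

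Now take any ordering, and list the rotations within each step in a fixed way. Choose four indices and call them $1<2<3<4$. A *round* starts with a rotation $[1,4]$ and ends just before the next one. Call the four indices *bad* if one of the following occurs in a round:

- **(A)** $[1,2]$ precedes $[1,3]$, or $[3,4]$ precedes $[2,4]$.
- **(B)** $[2,3]$ lies between $[1,3]$ and $[2,4]$.

We first show that bad indices force order at most $\beta$. Place (3) on them. Let $e^{-x_k}$ and $e^{-y_k}$ be the sizes at which $[1,4]$ and $[1,3]$ are annihilated in round $k$. Just after the first rotation of that round, $[1,2]$, $[1,3]$, $[2,4]$ and $[3,4]$ all have size at least $ce^{-x_k}$. By (a) and (c), all $x_k$ and $y_k$ are finite. Rules (a)–(c) are symmetric under $i\mapsto5-i$, so two cases suffice.

Suppose that $[1,2]$ precedes $[1,3]$. The rotation $[1,3]$ of round $k$ refills $[1,2]$ to size at least $c^2e^{-x_k}$, and this survives into round $k+1$. In that round $[2,4]$ has size at least $ce^{-x_{k+1}}$. Applying (c) to whichever of these two is annihilated first gives
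$$x_{k+2}\le x_{k+1}+x_k+O(1).$$
The golden ratio is less than $\beta$, so $x_k=O(\beta^k)$.

Suppose instead that (A) fails and that $[1,3]$, $[2,3]$, $[2,4]$ occur in this order. Then $[3,4]$ comes later still, and (c) applied to the rotation $[1,3]$ gives
$$x_{k+1}\le x_k+y_k+O(1). \tag{4}$$
Just after that rotation, $[1,2]$ has size at least $ce^{-y_k}$. The pair $[2,3]$ still has size at least $c^2e^{-x_{k-1}}$, from the rotation $[2,4]$ of round $k-1$. The first of these two to be annihilated refills $[1,3]$, so
$$y_{k+1}\le y_k+x_{k-1}+O(1). \tag{5}$$
Let $C\ge0$ bound the constant terms in (4) and (5). For large $M$, induction gives $x_k\le M\beta^k-C$ and $y_k\le M(\beta-1)\beta^k-C$.

In both cases Lemma 1 yields $e_k\ge\exp(-O(\beta^k))$ on this orbit. Lemma 3 then bounds the order by $\beta$ almost everywhere.

It remains to construct a timetable when no four indices are bad. Set $t[1,m]=\tau[1,m]$. Along each move from $[i,j]$ to $[i+1,j]$ or $[i,j-1]$, increase $t$ by the least positive integer congruent to the change in $\tau$ modulo $P$. Since (B) fails for $i,i+1,j-1,j$, the two routes from $[i,j]$ to $[i+1,j-1]$ give the same increase. Hence $t$ is well defined. It satisfies (T1) and is congruent to $\tau$.

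Since (A) always fails, the pairs $[k,m],[k,m-1],\dots,[k,k+1]$ occur in this order within one period starting at $[k,m]$. The same holds for $[1,k],[2,k],\dots,[k-1,k]$, starting at $[1,k]$. Thus, whenever the pairs exist,
$$t[k,k+1]<t[k,m]+P,\qquad t[k-1,k]<t[1,k]+P.$$
For $1<k<m$, these inequalities at the neighbouring indices and (T1) also give
$$t[k,k+1]<t[1,k+1]+P<t[1,k]+P,$$
$$t[k-1,k]<t[k-1,m]+P<t[k,m]+P.$$
The earliest pair of index $k$ is $[1,k]$ or $[k,m]$, and the latest is $[k-1,k]$ or $[k,k+1]$. Its times are distinct because they are distinct modulo $P$. This proves (T2). ∎

The constant $\beta$ is attained when $m=4$, by the ordering
$$[1,4],\ [1,3],\ [1,2],\ [2,3],\ [2,4],\ [3,4].$$
This ordering satisfies (B). Suppose that a sweep starts with $a[1,3]=O(\varepsilon^{\beta-1})$, $a[2,3]=O(\varepsilon^{1/\beta})$ and all other sizes $O(\varepsilon)$. By Lemma 1, it ends with exponents at least
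$$\beta,\quad \beta(\beta-1),\quad \beta(\beta-1)+1/\beta,\quad 1,\quad 2,\quad \infty$$
for the six pairs as listed. Each is at least $\beta$ times its initial value.

## 4. The cyclic and round robin orderings

The analysis and experiments of [15] use the cyclic ordering $[1,2],[1,3],\dots,[1,m],[2,3],\dots,[m-1,m]$. To find its order we give different parts of the matrix different exponents, as Mascarenhas [10] did in the symmetric case.

Let $\rho_m>1$ be the root of
$$\rho^{m-2}=\rho^{m-3}+1.$$
Then $\rho_3=2$, $\rho_4=1.618\ldots$, $\rho_7=1.324\ldots$, and $\rho_m-1\sim(\ln m)/m$.

**Theorem 2.** *The cyclic ordering has order at least $\rho_m$ everywhere in $U$, and exactly $\rho_m$ almost everywhere.*

**Proof.** Write $\rho=\rho_m$ and $w_j=\rho^{j-2}$ for $2\le j\le m$. Then
$$w_j+\rho\ge\rho w_j,\quad\text{with equality exactly when }j=m. \tag{6}$$
Put $\omega[i,j]=w_j$, except that $\omega[2,m]=w_m+\rho-1$. At the start of a sweep let $\varepsilon=\max a[i,j]^{1/\omega[i,j]}$. A prime will denote a value at the end of the sweep.

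By Lemma 1, $a[i,j]=O(\varepsilon^{w_j})$ throughout the sweep. We show by induction over the rotations that $[i,j]$ stays $O(\varepsilon^{\rho\omega[i,j]})$ after its annihilation. The later rotations which affect it are of three kinds:

- A rotation $[i,l]$ with $l>j$ contributes $O(\varepsilon^{w_l})$.
- A rotation $[j,l]$ with $l>j$ contributes $O(\varepsilon^{2w_l})$.
- A rotation $[k,j]$ with $i<k<j$ contributes $O(\varepsilon^{w_j+\rho w_k})$, since $[i,k]$ has already been annihilated.

By (6), all these exponents are at least $\rho w_j$. For $[2,m]$ only the third kind occurs, with exponent at least $w_m+\rho^2=\rho\omega[2,m]$. Hence $\varepsilon'\le C\varepsilon^\rho$, which proves the first assertion.

For the second, take $p=1$ and $\theta=0$. Start near an upper bidiagonal matrix with distinct diagonal entries and ones on the superdiagonal. Put $\delta=\min_j a[1,j]^{1/w_j}$. We claim that, for some $c,\gamma>0$ and all small $\varepsilon$,
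$$\varepsilon^{1+\gamma}\le\delta\quad\Longrightarrow\quad\delta'\ge c\delta^\rho. \tag{7}$$
Only finitely many exponents occur. For small $\gamma$, therefore, a term $O(\varepsilon^{v})$ is negligible beside $\delta^{u}$ whenever $v>u$. We use $\gtrsim$ for inequality up to a positive constant.

Before its annihilation, $[1,j]$ receives only terms $O(\varepsilon^{w_k+w_j})$ with $k<j$. It is therefore annihilated at size $\gtrsim\delta^{w_j}$. If $j<m$, the rotation $[1,j+1]$ refills it through $b_{j,j+1}$ to size $\gtrsim\delta^{\rho w_j}$. By (6), all later contributions have larger exponents.

The rotation $[1,m]$ adds to $[2,m]$, through $b_{12}$, a term of size $\gtrsim\delta^{w_m}$. The initial value of $[2,m]$ has a larger exponent, as do the contributions from $[1,2]$ and from $[2,k]$ with $k<m$. So the rotation $[2,m]$ adds to $[1,m]$ a term of size
$$\gtrsim a[2,m]\,a[1,2]\gtrsim\delta^{w_m+\rho}=\delta^{\rho w_m}.$$
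The remaining contributions to $[1,m]$ come from $[k,m]$ with $k\ge3$ and have larger exponents. This proves (7).

Start with $a[1,j]=\varepsilon_0^{w_j}$ and all other lower entries zero. While (7) applies, after $k$ sweeps we have
$$\varepsilon\le(C_1\varepsilon_0)^{\rho^k},\qquad \delta\ge(c_1\varepsilon_0)^{\rho^k},$$
with $C_1,c_1>0$ independent of $\varepsilon_0$. If $(C_1\varepsilon_0)^{1+\gamma}\le c_1\varepsilon_0$, then (7) applies in every sweep. Since $e_k\ge a[1,2]\ge\delta$, a Kronecker product with $I_p$ and Lemma 3 complete the proof. ∎

For even $m$, the round robin ordering labels the indices by $0,\dots,m-2,\infty$. Finite labels $a,b$ meet in step $a+b\bmod(m-1)$, and $a$ meets $\infty$ in step $2a\bmod(m-1)$. A sweep of the ring ordering is a relabelled sweep of this kind [15]. No fixed labelling avoids the loss of order.

**Corollary 1.** *Let $m\ge6$ be even and let $r=\lceil\sqrt{m-1}\,\rceil$. Under any fixed labelling, the round robin ordering has order at most $\rho_r$ almost everywhere in $U$.*

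**Proof.** By the Erdős–Szekeres theorem, some $r$ indices have finite labels $\pi(i)$ forming a monotone sequence. Suppose that it increases. Under the times $\pi(i)+\pi(j)$, each of these indices meets the others in increasing order, and its times differ by less than $m-1$. Each wave on these indices can therefore be rearranged into a cyclic sweep.

Place the slow orbit of Theorem 2, of size $r$, on these indices. Start it after those rotations of the first wave which would fall before time zero. Lemmas 1 and 3 give the bound.

If the labels decrease, use the map $B\mapsto JB^TJ$, where $J$ reverses the indices. It preserves upper triangularity and carries rotations with $\theta=0$ to rotations on the reflected pairs. ∎

## 5. Parallel northeast ordering

By Theorem 1, our question is now that of finding a narrow timetable.

Without overlapping, the answer is simple. Start the clock at $t[1,m]=0$. By (T1), index $k$ cannot begin before time $\min(k-1,m-k)$, and it has $m-1$ pairs to treat. One northeast sweep therefore takes at least $\lfloor3(m-1)/2\rfloor$ steps. This is attained by taking the pairs in decreasing order of $d=j-i$, with one step for each $d>(m-1)/2$ and two for each other $d$.

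Overlapping removes part of the delay, but not all of it.

**Theorem 3.** *For $m\ge4$, every timetable has width $P\ge8m/7-2$.*

**Proof.** For $1<i<m$, the time $t[1,i]$ decreases with $i$, the time $t[i,m]$ increases, and the two are unequal. Hence there is $k\in\{1,\dots,m-1\}$ such that $t[i,m]<t[1,i]$ for $1<i\le k$, and the reverse inequality holds for $k<i<m$. Put $l=m-k$. Reversing the indices exchanges the roles of $k$ and $l$.

If $k\ge2$, then
$$t[1,2]\ge t[1,k]+k-2\ge t[k,m]+k-1\ge t[1,m]+2k-2.$$
By (T2) and symmetry,
$$P\ge2k-1,\qquad P\ge2l-1. \tag{8}$$
These bounds are trivial when $k=1$ or $l=1$, respectively.

Now let $2\le x<k$ and $2\le y<l$, and put $z=m+1-y$. We claim that
$$P\ge\min(2k-2+y,\ 3k-2x)\quad\text{or}\quad P\ge\min(2l-2+x,\ 3l-2y). \tag{9}$$
Either $t[k,z]<t[x,k]$, or
$$t[x,k+1]<t[x,k]<t[k,z]<t[k+1,z].$$
The inequality $t[x,k+1]<t[k+1,z]$ is the mirror image of the first alternative. It is therefore enough to derive the first bound in (9) from $t[k,z]<t[x,k]$.

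Let $t_0=t[k,m]$, the earliest time of index $k$. This index meets $1,\dots,x-1$ and $z,\dots,m$ before it meets $x$. Together with (T1), this gives
$$t[x,k]\ge t_0+x-1+y,\qquad t[1,x]\ge t_0+1+k-x,\qquad t[x,m]\le t_0-(k-x).$$
Index $x$ has $k-1$ partners in $\{1,\dots,k\}$, and meets none of them before time $\min(t[x,k],t[1,x])$. Thus
$$P\ge\min(t[x,k],t[1,x])+k-1-t[x,m]\ge\min(2k-2+y,\ 3k-2x),$$
which proves (9).

Suppose that $P<8m/7-2$. By (8), both $k$ and $l$ exceed $3m/7$. Choose $x=P-2l+3$ and $y=P-2k+3$. Both are at least 2, by (8). Also $x<k$, because $k+2l>10m/7>P+3$, and similarly $y<l$.

The first entry of each minimum in (9) is now $P+1$. So $P\ge3k-2x$ or $P\ge3l-2y$, and in either case
$$3P\ge3m+\min(k,l)-6>24m/7-6.$$
This is a contradiction. ∎

For the construction we separate distant pairs from close ones. Each index treats its distant partners first. Among the close pairs, those near the ends of the diagonal finish earliest, which releases the indices needed to start the next wave.

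**Theorem 4.** *For $m\ge4$ there is a timetable of width $\lceil4m/3\rceil$.*

**Proof.** Number the indices $0,\dots,m-1$. Put $h=\lceil m/3\rceil$ and $s(k)=\min(k,m-1-k)$. For a pair $[i,j]$ let $d=j-i$ and $\psi=\min(i,m-1-j)$. Either index $k$ of the pair satisfies
$$\max(0,s(k)-d)\le\psi\le s(k). \tag{10}$$
Call the pair *distant* if $d\ge h$, and *close* otherwise. Define
$$t[i,j]=\begin{cases}m-1-d+\max\{0,\ s(j)-d,\ s(i)-d+1\},&d\ge h,\\[2pt] 2\lceil(m+h-1+\psi)/2\rceil-2d+\chi[i,j],&d<h,\end{cases}$$
where $\chi[i,j]\in\{0,1\}$ will be chosen below. A move from $[i,j]$ to $[i+1,j]$ or $[i,j-1]$ lowers $d$ by one. It does not lower $\psi$, $s(i)-d$ or $s(j)-d$.

*Close pairs.* The even number $t-\chi$ increases by at least 2 in each move. For a given value of $t-\chi$, an index therefore has at most one partner on each side. The pairs with this value form disjoint paths, and we let $\chi$ alternate along each path. Close pairs then satisfy (T1) and have distinct times at each index.

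*Distant pairs.* Their times increase in each move, so a conflict could occur only between pairs on opposite sides of an index $k$. In that case $h\le k\le m-1-h$. Each distant partner $l$ of $k$ then has $s(l)\le m-1-2h\le h-1$, and its term in the maximum can be dropped.

Write $s=s(k)$. The distant pairs of $k$ with $d>s$ all lie on one side and have times $m-1-d<m-1-s$. Those with $d\le s$ have times $m-1+s-2d$ on the left and $m+s-2d$ on the right. These times are at least $m-1-s$ and have opposite parities. So there is no conflict.

*At each index, distant pairs precede close pairs.* Consider a close pair of index $k$, with parameters $d$ and $\psi$. Its time is at least
$$m-1-h+2(h-d)+\psi.$$
The last distant pair on either side of $k$ has partner $l=k\pm h$, and its time is at most
$$m-1-h+\max\{0,\ s(k)-h+1,\ s(l)-h+1\}.$$
By (10), the first two entries of this maximum are at most $\psi$. If the two pairs lie on the same side of $k$, the distant pair encloses the close one, and (10) gives $s(l)-h+1\le\psi+1$. If they lie on opposite sides, then $s(l)\le m-1-h-d$, so $s(l)-h+1\le h-d$. In every case the maximum is less than $2(h-d)+\psi$.

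This proves (T1) and the distinctness in (T2). Since $t[0,m-1]=0$, (T1) shows that every time of index $k$ is at least $s(k)$. Its last pair has $d=1<h$, and by (10) its time is at most $m+h-1+s(k)$. Thus (T2) holds with $P=m+h=\lceil4m/3\rceil$. ∎

Theorems 1, 3 and 4 give our main result.

**Corollary 2.** *Let $m\ge4$. There is an ordering with $\lceil4m/3\rceil$ steps whose order is at least 2 throughout $U$. Every ordering with fewer than $8m/7-2$ steps has order at most $\beta$ almost everywhere in $U$. For $m\ge8$ this includes every ordering with $m-1$ steps.*

Repeating some pairs more often than others, or changing the ordering between sweeps, cannot improve on the rate of Theorem 4 by more than a factor of about $4/3$.

**Theorem 5.** *Fix any infinite sequence of steps. For almost every $A\in U$ there is a constant $C_A$ such that, for infinitely many $t$, the value of $\operatorname{low}$ after $t$ steps is at least $\exp(-C_A2^{t/(m-2)})$.*

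**Proof.** A step contains at most one of the pairs $[1,3],\dots,[1,m]$. Hence one of them occurs at most $t/(m-2)$ times in the first $t$ steps, for infinitely many $t$. Apply Lemmas 5 and 3. ∎

Finally, the new ordering shares the sorting property of the ring ordering. Compare-exchange operations along any northeast list, and hence along one wave, sort $m$ numbers. The argument resembles a familiar one for Shellsort [8]: every pair already treated stays in order.

To see this, suppose that $[i,j]$ causes an exchange. The treated pairs which meet it have the form $[k,i]$, $[k,j]$, $[i,l]$ or $[j,l]$, with $k<i$ and $l>j$. The exchange can only help $[k,j]$ and $[i,l]$. These two pairs enclose $[i,j]$, so they were in order beforehand. It follows that $[k,i]$ and $[j,l]$ are in order afterwards.

## 6. Conclusions

We have studied the block Jacobi-like method near a separated block triangular matrix, without assuming normality. For $m\ge4$ and almost every starting matrix there, a repeated ordering has R-order 2 exactly when it is an overlapped northeast ordering. Otherwise its order is at most $1.7548\ldots$, and for the cyclic and round robin orderings it tends to 1 as $m$ grows.

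Quadratic convergence needs at least $8m/7-2$ parallel steps per sweep, and $\lceil4m/3\rceil$ steps suffice. The best constant between $8/7$ and $4/3$ remains to be found. For schemes which alternate different sweeps, such as the forward and backward sweeps of [15], we have proved only the bound of Theorem 5.

These results are asymptotic and assume exact arithmetic. The first-order terms in Lemma 1(i) are proportional to the upper blocks, so for a matrix very close to normal the slower rate may appear only at high accuracy. Experiments would be needed to find when the longer sweep pays for itself in working precision.

## References

[1] E. Bedford, B.A. Taylor, A new capacity for plurisubharmonic functions, Acta Math. 149 (1982) 1–40.

[2] R.P. Brent, F.T. Luk, The solution of singular-value and symmetric eigenvalue problems on multiprocessor arrays, SIAM J. Sci. Statist. Comput. 6 (1985) 69–84.

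[3] Z. Bujanović, D. Kressner, C. Schröder, Iterative refinement of Schur decompositions, arXiv:2203.10879, 2022.

[4] P.J. Eberlein, On the Schur decomposition of a matrix for parallel computation, IEEE Trans. Comput. 36 (1987) 167–174.

[5] J. Greenstadt, A method for finding roots of arbitrary matrices, Math. Tables Aids Comput. 9 (1955) 47–52.

[6] K. Hüper, P. Van Dooren, New algorithms for the iterative refinement of estimates of invariant subspaces, Future Gener. Comput. Syst. 19 (2003) 1231–1242.

[7] M. Klimek, Pluripotential Theory, Clarendon Press, Oxford, 1991.

[8] D.E. Knuth, The Art of Computer Programming, Vol. 3: Sorting and Searching, Addison-Wesley, Reading, MA, 1973.

[9] F.T. Luk, H. Park, On parallel Jacobi orderings, SIAM J. Sci. Statist. Comput. 10 (1989) 18–26.

[10] W.F. Mascarenhas, On the convergence of the Jacobi method for arbitrary orderings, SIAM J. Matrix Anal. Appl. 16 (1995) 1197–1209.

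[11] C. Mehl, On asymptotic convergence of nonsymmetric Jacobi algorithms, SIAM J. Matrix Anal. Appl. 30 (2008) 291–311.

[12] A. Sadullaev, A boundary uniqueness theorem in $\mathbb C^n$, Math. USSR-Sb. 30 (1976) 501–514.

[13] G. Shroff, A parallel algorithm for the eigenvalues and eigenvectors of a general complex matrix, RIACS Technical Report 89.35, 1989.

[14] G.W. Stewart, A Jacobi-like algorithm for computing the Schur decomposition of a nonhermitian matrix, SIAM J. Sci. Statist. Comput. 6 (1985) 853–864.

[15] B.B. Zhou, R.P. Brent, An efficient method for computing eigenvalues of a real normal matrix, J. Parallel Distrib. Comput. 63 (2003) 638–648.
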